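\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ran}{range}

\title{Determining the Exact Robustness Gap Between Distributed Self-Supervised Learning Frameworks on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model of distributed self-supervised learning on non-IID data, Chen, Yang, Wang and Yuan state that Masked Image Modeling (MIM) has lower sensitivity than Contrastive Learning (CL). Their argument compares two upper bounds and does not determine either quantity. We determine both. For $N$ clients on any connected network, under explicit conditions on sample size and embedding dimension, the sensitivity is $1-o(1)$ for CL and $(1+o(1))/N$ for MIM. Without such conditions the ordering can reverse. The cause of the gap is that their weight-tied MIM objective retains only a $\Theta(1/N)$ fraction of every class direction, contrary to their representability theorem. We then prove that untying the decoder restores all class directions. With one pair of views per example, its error in dimension $d$ is smaller than that of CL by a factor $\Theta(d^{2/5})$, and we identify the leading constant. Finally, we show that the cost of decentralization is set by the imbalance of the client weights, and we find the sharp condition under which average connectivity controls it.
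\end{abstract}

\section{Introduction}

Distributed self-supervised learning (D-SSL) trains one encoder on unlabeled data held by many clients. A D-SSL method is specified by two choices. The pretext task is usually Contrastive Learning (CL), as in SimSiam \citep{simsiam}, or Masked Image Modeling (MIM), as in MAE \citep{mae}. Communication goes either through a server, as in federated learning (FL) \citep{fedavg}, or along the edges of a graph, as in decentralized learning (DecL) \citep{lian}. Since clients typically hold different classes, one would like to know which choices best tolerate non-IID data.

\citet{chen} study this in a linear model with $N$ clients and data in $\R^d$. Their main result, Theorem 4.4 of that paper, is that the sensitivities of CL and MIM satisfy $s^C>s^M$ as $d\to\infty$. The proof compares upper bounds $O(d^{-3/5})$ and $O(d^{-4/5})$ on how much of a class direction each encoder misses. Two upper bounds cannot order the quantities they bound, and we know of no lower bounds in this model. This leaves the following question:

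\begin{center}
\textbf{\textit{How large is the robustness gap between D-SSL frameworks, and what causes it?}}
\end{center}

We answer it by computing the global representations to leading order. We keep the data model, scalings and network objective of \citet{chen}. We add that each client has $n\ge d^{5/3}$ examples, which is fewer than their concentration step needs, and that the embedding dimension is at most $d^{2/5}$. We track their \emph{sensitivity} $s$ and also the \emph{deficit} $\delta$, the largest missed fraction of a class direction, which is the quantity their proof estimates. The two behave very differently.

Our contributions are as follows:
\begin{enumerate}
\item We strengthen $s^C>s^M$ to $s^C/s^M=(1+o(1))N$ and $s^C-s^M\to1$, on every connected network. A counterexample shows that the accompanying side condition cannot be dropped (Theorem~\ref{thm:main}).
\item We find the representability of both objectives. For CL this replaces the earlier upper bounds by the exact rate. For MIM it shows that the global bounds in Theorem 4.2 of \citet{chen} are false (Theorems~\ref{thm:mim} and~\ref{thm:cl}).
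\item We prove that MIM with an untied decoder learns every class direction and, with one pair of views per example, has a deficit $\Theta(d^{2/5})$ times smaller than CL. The earlier bounds suggested a factor $d^{1/5}$ (Theorem~\ref{thm:untied}).
\item We determine the ratio of the DecL and FL deficits, and its worst case for a given average connectivity (Theorem~\ref{thm:graph}).
\end{enumerate}

\section{Related Work}

\textbf{Self-Supervised Learning.} \citet{ji} showed that aligning complementary masked views deletes the diagonal of the covariance matrix, and proved feature recovery for incoherent signals. We use the same identity for a coordinate-aligned signal, where the deletion changes the signs of the eigenvalues. \citet{medina} separate a one-unit masked autoencoder from PCA under heterogeneous noise and compare fixed with resampled masks. \citet{vanassel} compare linear reconstruction and joint-embedding objectives in closed form. For ordinary PCA, the first-order subspace error is classical \citep{paul,kl}, and our CL formula has the same form. Eigenvectors beyond the signal rank are studied by \citet{bkyy} and \citet{liao}. We must control these eigenvectors with unequal weights, rare classes and sampled masks, and we do so by adapting an eigenvalue-counting argument of \citet{esy}.

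\textbf{Distributed Learning.} Most theory on network topology concerns convergence speed \citep{lian,lebars}. \citet{palmieri} show that neighborhood averaging on an irregular graph gives clients unequal influence on the training trajectory. We quantify the effect of unequal influence on the minimizer. The factor that appears is the design effect of unequal weighting in survey sampling \citep{kish}.

\textbf{Distributed SSL.} Building on \citet{liu}, \citet{wang} introduced the data model used here and state a deficit bound $O(d^{-4/5})$ for federated CL. \citet{chen}, the closest work, add MIM and general graphs. \citet{chen2} consider the same tied MIM objective under general masking policies and compare one-sided guarantees. Our estimates are two-sided, so they compare the learned representations themselves.

\section{Problem Setup}

\subsection{Distributed Training}

\textbf{Distributed Setting.} The clients are the vertices $[N]$ of a connected undirected graph. The set $A_i$ consists of $i$ and its neighbors, and $|\bar A|=\frac1N\sum_i|A_i|$ is the average connectivity. FL corresponds to the complete graph.

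\textbf{Objective of Distributed Optimization.} Given local losses $\mathcal L_j$, the global model minimizes
\begin{equation}\label{eq:global}
\frac1N\sum_{i=1}^N\frac1{|A_i|}\sum_{j\in A_i}\mathcal L_j(W)=\sum_{j=1}^N\pi_j\mathcal L_j(W),
\qquad \pi_j=\frac1N\sum_{i\in A_j}\frac1{|A_i|}.
\end{equation}
The weights $\pi$ sum to one. We call $\chi=N\|\pi\|_2^2$ the \emph{imbalance} of the network. In FL, $\chi=1$.

\subsection{D-SSL on a Simplified Non-IID Setting}

\textbf{Non-IID Client Data.} Client $i$ holds a set $D_i$ of $n$ examples $x_a=z_a+\mu\xi_a$ with $\xi_a\sim\mathcal N(0,I_d)$. At most $\rho=O(d^\alpha)$ of them are \emph{rare} and have $z_a=e_{h_i}$, for a given $h_i\in[2N]\setminus\{2i-1,2i\}$. The others are split equally between two \emph{frequent} classes,
\[
z_a=\pm e_i-\tau\sum_{k\in[N]\setminus\{i\}}q_{ak}e_k,\qquad q_{ak}\sim\mathrm{Unif}\{0,1\}.
\]
Class sizes are deterministic and all random variables are independent. We call $e_1,\dots,e_N$ the \emph{class directions}.

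\textbf{CL and MIM Formulations.} Each example yields two views $u_a,u_a'$, and the encoder $W\in\R^{c\times d}$ has local loss
\begin{equation}\label{eq:loss}
\mathcal L_i(W)=-\frac1n\sum_{a\in D_i}(Wu_a)^\top(Wu_a')+\frac12\|W^\top W\|_F^2 .
\end{equation}
For CL, $u_a=x_a+\xi_a'$ and $u_a'=x_a+\xi_a''$ with independent standard Gaussian vectors $\xi_a',\xi_a''$. For MIM, $u_a=m_a\odot x_a$ and $u_a'=(\one-m_a)\odot x_a$. The entries of the mask $m_a$ are independently $0$ with probability $p$ and $1$ with probability $\bar p=1-p$.

The views are \emph{sampled} if one pair is drawn per example, and \emph{averaged} if (\ref{eq:loss}) is replaced by its expectation over the views. The proofs of \citet{chen} sample the CL views and average the masks, while \citet{wang} average the CL views. We cover both protocols for every objective. If an eigenvalue tie makes the optimal row space non-unique, the retained part of the tied eigenspace is chosen uniformly at random.

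\begin{assumption}\label{ass}
The constants $p,\alpha\in(0,1)$ are fixed, $d\to\infty$, and
\[
N=\Theta(d^{1/20}),\qquad \tau=d^{1/5},\qquad \mu=d^{-1/5},\qquad n\ge d^{5/3},\qquad 2N\le c\le d^{2/5}.
\]
The graph and the rare classes may depend arbitrarily on $d$.
\end{assumption}

Only the lower bound on $n$ and the upper bound on $c$ are new. The argument of \citet{chen} needs the local CL matrix to be within $O(d^{-1/5})$ of its mean in operator norm. A single column already deviates by order $\tau\sqrt{d/n}$, so that step requires $n=\Omega(d^{9/5})$. Some upper bound on $c$ is also needed, since for $c=d$ averaged CL learns all of $\R^d$ and has sensitivity zero.

\section{Theoretical Insights}

Assumption~\ref{ass} is in force throughout, and all proofs are in Appendix~\ref{app}. We use the usual symbols $O_P$ and $o_P$, and ``with high probability'' (w.h.p.) means with probability tending to one.

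\subsection{Analysis of the Learned Representations}

\begin{definition}[Representability, Sensitivity and Deficit]
Let $W$ minimize (\ref{eq:global}), and let $r_k$ be the squared norm of the projection of $e_k$ onto the row space of $W$. Set
\[
s=\max_{k\in[c]}r_k-\min_{k\in[c]}r_k,\qquad \delta=\max_{k\in[N]}(1-r_k).
\]
\end{definition}

The vector $r$ is from \citet{wang} and the sensitivity $s$ is from \citet{chen}. Superscripts $M$ and $C$ refer to MIM and CL.

\begin{theorem}[Representability of Distributed MIM]\label{thm:mim}
On every network and under either protocol, the minimizer has rank $c$ w.h.p., and uniformly in $k$,
\[
r_k^M=\frac{(1-\pi_k)^2+o_P(1)}{N}\quad(k\le N),\qquad r_k^M=o_P(1/N)\quad(N<k\le c).
\]
\end{theorem}

This contradicts the global bound $r_k^M\ge1-O(d^{-4/5})$ in Theorem 4.2 of \citet{chen}, even though their full-rank assumption holds. Their proof treats the cross-moment matrix of the two views as diagonal. Its diagonal is in fact zero, because no coordinate is both masked and visible. On the class directions this matrix has one positive and $N-1$ negative eigenvalues, and $W^\top W$ can fit only the positive one.

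For the next result, define
\[
\delta_*=\frac{4d\,\chi}{\tau^2nN}.
\]

\begin{theorem}[Representability of Distributed CL]\label{thm:cl}
Let $\sigma^2=\mu^2$ for averaged views and $\sigma^2=\mu^2+\frac12$ for sampled views.
\begin{enumerate}
\item On every network, w.h.p.\ $1-r_k^C=\Theta(\sigma^2\delta_*)$ for all $k\in[N]$.
\item If $\chi=o(N)$, then $1-r_k^C=(1+o_P(1))\,\sigma^2\delta_*$ uniformly in $k\in[N]$.
\end{enumerate}
\end{theorem}

The condition $\chi=o(N)$ says that no client carries a constant share of the weight. Even at the smallest allowed $n$ and on the worst network, the theorem gives $\delta^C=O(d^{-16/15})$ for sampled views and $\delta^C=O(d^{-22/15})$ for averaged views. The earlier bounds were $O(d^{-3/5})$ \citep{chen} and $O(d^{-4/5})$ \citep{wang}.

\subsection{The Sensitivity Gap Between MIM and CL Is a Factor of $N$}

\begin{theorem}\label{thm:main}
On every network and under either protocol, $s^M=(1+o_P(1))/N$. Suppose in addition that at least one of the following holds: the CL views are sampled, $c>2N$, or $n=\Omega(d^{9/5})$. Then $s^C=1-o_P(1)$, and hence
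\[
\frac{s^C}{s^M}=(1+o_P(1))\,N,\qquad s^C-s^M=1-o_P(1).
\]
The additional condition cannot be dropped: there is a federated instance with averaged views, $c=2N$ and $n=\lceil d^{5/3}\rceil$ in which $s^C/s^M=o_P(1)$.
\end{theorem}

Since $s\in[0,1]$, the gap is asymptotically as large as possible. However, it does not show that MIM learns better features. CL has high sensitivity because it keeps the class directions and discards some other coordinate in $[c]$. MIM has low sensitivity because it keeps little of any of them. Section~\ref{sec:untied} gives a masked objective whose advantage holds for the deficit.

\subsection{Impact of the Network on Non-IID Robustness}

Let $\delta_{Dec}$ be the CL deficit on a given network and $\delta_{Fed}$ the CL deficit in FL, under the same protocol.

\begin{theorem}\label{thm:graph}
The following statements hold.
\begin{enumerate}
\item W.h.p.\ $\delta_{Dec}/\delta_{Fed}=\Theta(\chi)$, and if $\chi=o(N)$ the ratio is $(1+o_P(1))\chi$. In all cases $\delta_{Dec}\ge(1-o_P(1))\delta_{Fed}$.
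\item $\chi\ge1$, with equality if and only if the graph is regular.
\item For $2\le t\le N$, the maximum of $\chi-1$ over connected graphs with $|\bar A|\ge N-t$ lies between $t^2/(256N)$ and $2t^2/N$.
\end{enumerate}
\end{theorem}

Part 1 quantifies the conclusion of \citet{chen} that FL is at least as robust as DecL. Their claim that robustness grows with average connectivity does not hold for the deficit. A cycle has $|\bar A|=3$ and matches FL, while some graphs with $|\bar A|\ge0.99N$ lose a factor $\Theta(N)$. A guarantee $|\bar A|\ge N-t$ forces $\delta_{Dec}/\delta_{Fed}\to1$ if and only if $t=o(\sqrt N)$.

\section{Untied Decoders: A Case Study in Restoring Robustness}\label{sec:untied}

The failure in Theorem~\ref{thm:mim} comes from the constraint $W^\top W\succeq0$. The MIM loss (\ref{eq:loss}) is the case $V=W^\top$ of
\begin{equation}\label{eq:untied}
\mathcal L_i^U(V,W)=-\frac1n\sum_{a\in D_i}u_a'^\top VWu_a+\frac12\|VW\|_F^2,\qquad V\in\R^{d\times c},
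\end{equation}
whose first term is the cross term of the reconstruction error $\frac12\|VWu_a-u_a'\|^2$. We now leave the decoder $V$ free and write $\delta^U$ for the deficit of the optimal encoder $W$.

\begin{theorem}\label{thm:untied}
On every network and under either protocol, w.h.p.\ $\delta^U=\Theta(\mu^2\delta_*)$. If $\chi=o(N)$, then
\[
\delta^U=(1+o_P(1))\,\kappa\mu^2\delta_*,\qquad
\kappa=\begin{cases}1&\text{for averaged masks,}\\[2pt] \dfrac{2-p}{p(1-p)}&\text{for sampled masks.}\end{cases}
\]
In particular, when both methods use one pair of views per example, w.h.p.\ $\delta^C/\delta^U=\Theta(d^{2/5})$ on every network, and for $\chi=o(N)$,
\[
\frac{\delta^C}{\delta^U}=(1+o_P(1))\,\frac{p(1-p)}{2(2-p)}\,d^{2/5}.
\]
Theorem~\ref{thm:graph} also holds for $\delta^U$.
\end{theorem}

This confirms the intuition of \citet{chen} that CL suffers from the randomness of its augmentations. Sampling a Gaussian augmentation raises the effective noise variance from $\mu^2$ to $\mu^2+\frac12$. Sampling a mask only multiplies it by $\kappa$, which is smallest at the mask ratio $p=2-\sqrt2$. This effect accounts for the whole gap: if both methods average their views and $\chi=o(N)$, then $\delta^C/\delta^U\to1$ in probability.

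\section{Conclusion}

We replaced a qualitative comparison of distributed MIM and CL by exact asymptotics. The sensitivity gap is a factor of $N$ and is caused by the tied MIM objective losing the class directions. With an untied decoder, masking recovers them and beats sampled CL by a factor of order $d^{2/5}$. The network affects the order of these errors only through its imbalance. Our results concern global minimizers of linear models. They do not cover purely local models, CL with a general linear augmentation, the full least-squares reconstruction loss, or training with finitely many communication rounds.

\appendix
\section{Full Proofs for the Theoretical Analysis}\label{app}

\subsection{Notation and Standard Tools}

Unmarked norms are Euclidean or operator norms, $\lesssim$ hides constants independent of $d$ and the graph, and $d$ is large. Besides Weyl's inequality, Cauchy interlacing and the Eckart--Young theorem, we use three standard facts.
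\begin{itemize}
\item \emph{Davis--Kahan} \citep{dk}. Let $P,P'$ be spectral projectors of symmetric matrices $T,T'$. If the eigenvalues selected by $P'$ lie in an interval, and those selected by $P$ are at distance at least $t$ from that interval, then $\|PP'\|\le\|T-T'\|/t$.
\item \emph{Hoffman--Wielandt.} The ordered eigenvalues satisfy $\sum_i(\lambda_i(T)-\lambda_i(T'))^2\le\|T-T'\|_F^2$.
\item \emph{Gaussian matrices} \citep[Chapter 4]{vershynin}. An $\ell\times d$ standard Gaussian matrix $G$ has $\|G\|=O_P(\sqrt\ell+\sqrt d)$. If $\ell\ge d$, then $\|G^\top G-\ell I\|=O_P(\sqrt{\ell d})$.
\end{itemize}

Give example $a\in D_i$ the weight $w_a=\pi_i/n$. Let $\sigma^2=\mu^2+\frac12$ for sampled CL and $\sigma=\mu$ in every other case. Put
\[
\omega^2=\sum_aw_a^2=\frac{\|\pi\|^2}{n},\qquad \nu=\sigma^2\omega\sqrt d,\qquad \Delta=\frac{\sigma\omega\sqrt d}{\tau},\qquad \varepsilon=d^{-2/15},\qquad\eta=d^{-21/200}.
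\]
Then $4\Delta^2=\sigma^2\delta_*$. Since $\rho/n\le d^{-2/3}=\mu^2\varepsilon^2$, Assumption~\ref{ass} gives
\begin{equation}\label{eq:scales}
\max_aw_a\le\frac{\omega}{\sqrt n},\quad \omega\sqrt d\le d^{-1/3},\quad \sum_{a\text{ rare}}w_a^2\le\sigma^2\varepsilon^2\omega^2,\quad N^2\eta\to0,\quad \frac{N\varepsilon^2}{\eta^2}\to0.
\end{equation}
Because $|A_i|\ge2$, we have $\pi_k\le\frac12$. For distinct $i,k,l$ we have $|A_i\cap\{k,l\}|/|A_i|\le\frac23$, because $i\in A_i$. Hence for $k\ne l$ and $N\ge5$,
\begin{equation}\label{eq:pi}
\pi_k+\pi_l\le\frac{2+\frac23(N-2)}{N}\le\frac45 .
\end{equation}

\subsection{Reduction to a Common Random Matrix}

Let $\Xi=\sum_aw_au_a'u_a^\top$, or its expectation over the views if they are averaged, and let $\sym\Xi=(\Xi+\Xi^\top)/2$. Up to an additive constant, the global loss built from (\ref{eq:loss}) is $\frac12\|W^\top W-\sym\Xi\|_F^2$. Its optimal row space is spanned by those of the top $c$ eigenvectors of $\sym\Xi$ whose eigenvalues are positive. The global loss built from (\ref{eq:untied}) is $\frac12\|VW-\Xi\|_F^2$ plus a constant. If $\Xi$ has rank at least $c$, the optimal $VW$ has rank $c$, and the row space of $W$ is spanned by the top $c$ right singular vectors of $\Xi$.

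In each case we study a symmetric matrix of the form
\begin{equation}\label{eq:X}
X_{jl}=\sum_aw_a\big(\theta_{a,jl}\,y_{aj}y_{al}+R_{a,jl}\big),\qquad y_a=z_a+\sigma g_a .
\end{equation}
The $g_{aj}$ are i.i.d.\ standard Gaussians, the pairs $(\theta_a,R_a)$ are i.i.d., the families $z$, $g$ and $(\theta,R)$ are independent, and $0\le\theta\le1/(p\bar p)$.

\begin{itemize}
\item \emph{CL.} Take $X=\sym\Xi-\mu^2I$ and $\theta=1$. For averaged views, $y_a=x_a$ and $R_a=-\mu^2I$. For sampled views, $y_a=x_a+(\xi_a'+\xi_a'')/2$ and $R_a=-\zeta_a\zeta_a^\top-\mu^2I$, where $\zeta_a=(\xi_a'-\xi_a'')/2$. In both cases $\E R_a=-\sigma^2I$.
\item \emph{Averaged masks, tied or untied.} Take $X=\Xi/(p\bar p)$, $R=0$ and $\theta_{a,jl}=\one[j\ne l]$.
\item \emph{Sampled masks, tied.} Take $X=\sym\Xi/(p\bar p)$, $R=0$ and $\theta_{a,jl}=\one[m_{aj}\ne m_{al}]/(2p\bar p)$.
\item \emph{Sampled masks, untied (the doubled case).} Take $X=\frac1{p\bar p}\left(\begin{smallmatrix}0&\Xi\\ \Xi^\top&0\end{smallmatrix}\right)$, indexed by two copies $(j,1),(j,2)$ of each coordinate. Here $R=0$, the coefficient $\theta_a$ between $(j,1)$ and $(l,2)$ is $(1-m_{aj})m_{al}/(p\bar p)$, and it is zero within a copy. The noise $\xi_{aj}$ enters through $(j,1)$ only if $m_{aj}=0$, and through $(j,2)$ only if $m_{aj}=1$. Filling the unused slot with a fresh Gaussian gives (\ref{eq:X}) with the stated independence.
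\end{itemize}

Call $l\ne j$ a \emph{partner} of $j$ if $\theta_{a,jl}$ is not identically zero. For partners, $\E\theta_{a,jl}=1$, and $\kappa_0=\E\theta_{a,jl}^2\ge1$ does not depend on the pair. Let $\cS$ be the indices of coordinates $1,\dots,N$ (both copies in the doubled case), and let $\cT$ be the remaining indices. Write accordingly
\[
X=\begin{pmatrix}S&B^\top\\ B&Y\end{pmatrix}.
\]

\subsection{Spectral Analysis of the Common Matrix}

\textbf{For the signal block.} In $\R^N$, let $o_i=\one-e_i$ and $\bar o=\one-\pi$. Define
\[
\Gamma=\begin{cases}I-\pi\pi^\top&\text{for CL},\\ -\diag(\one-2\pi)-\pi\pi^\top&\text{for masks},\end{cases}
\qquad \bar S=\frac{\tau^2}{4}\big(\bar o\bar o^\top+\Gamma\big).
\]
In the doubled case, $\bar S$ denotes the $2N\times2N$ matrix with this matrix in both off-diagonal blocks and zeros elsewhere. Write $v_{-i}$ for a vector $v$ with entry $i$ removed, and set
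\[
v^{k}=(\bar o\bar o^\top+\Gamma)^{-1}e_k,\qquad \psi_i(v)=(o_i^\top v)^2+\|v_{-i}\|^2 .
\]

\begin{lemma}\label{lem:signal}
We have $\|S-\bar S\|=O_P(1)$ and $\|\bar S^{-1}\|\lesssim\tau^{-2}$. The matrix $\bar o\bar o^\top+\Gamma$ is positive definite for CL and has exactly one positive eigenvalue for masks. Uniformly in $i,k\in[N]$, we have $\psi_i(v^k)=\Theta(1)$. If $\chi=o(N)$, then $v^k=\pm e_k+o(1)$ in norm and $\psi_i(v^k)=1+o(1)$.
\end{lemma}

\begin{proof}
Averaged over the two frequent classes of client $i$, the second moment of $z_a$ is
\begin{equation}\label{eq:moment}
\tfrac{\tau^2}{4}\big(o_io_i^\top+\diag(o_i)\big)+e_ie_i^\top .
\end{equation}
A direct computation gives $\sum_i\pi_i(o_io_i^\top+\diag(o_i))=\bar o\bar o^\top+I-\pi\pi^\top$. This matrix has diagonal $2(\one-\pi)$, and deleting the diagonal gives the masked form of $\Gamma$. The terms $e_ie_i^\top$ contribute norm at most $1$ to $\E S$, and the rare examples change it by $O(N\tau^2\rho/n)=o(1)$. Each entry of $S$ has variance $O(\tau^4\omega^2)$, so $\|S-\E S\|_F=O_P(N\tau^2\omega)=o_P(1)$. This proves the first bound.

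Clearly $\|\Gamma\|\le2$. For CL, $\Gamma\succeq I/2$. For masks,
\[
-v^\top\Gamma v=(\pi^\top v)^2+\sum_k(1-2\pi_k)v_k^2 .
\]
If all $\pi_k\le\frac25$, this is at least $\|v\|^2/5$. If, say, $\pi_1>\frac25$, then by (\ref{eq:pi}) it is at least $(\pi^\top v)^2+\|v_{-1}\|^2/5$, while $\frac25|v_1|\le|\pi^\top v|+\|v_{-1}\|$. So $-v^\top\Gamma v\gtrsim\|v\|^2$ in both cases. As $\|\bar o\|^2=N+O(1)$, the claim about signs follows by interlacing. Moreover,
\begin{equation}\label{eq:sm}
(\bar o\bar o^\top+\Gamma)^{-1}=\Gamma^{-1}-\frac{\Gamma^{-1}\bar o\bar o^\top\Gamma^{-1}}{1+\bar o^\top\Gamma^{-1}\bar o}.
\end{equation}
The denominator has modulus $\Theta(N)$, so the inverse has bounded norm.

Let $v=v^k$. From $\bar o(\bar o^\top v)=e_k-\Gamma v$ we get $\bar o^\top v=O(N^{-1/2})$. Entry $k$ of this identity gives $(\Gamma v)_k=1+o(1)$, so $\|v\|=\Theta(1)$. Next,
\[
o_i^\top v=\bar o^\top v+\pi^\top v-v_i=-(1-\pi_i)v_i+\pi_{-i}^\top v_{-i}+o(1).
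\]
Thus $\psi_i(v)\lesssim1$. Since $\pi_i\le\frac12$, we also get $\|v\|\lesssim\sqrt{\psi_i(v)}+o(1)$, so $\psi_i(v)=\Theta(1)$. If $\chi=o(N)$, then $\|\pi\|\to0$, so $\Gamma=\pm I+o(1)$ and $\bar o^\top\Gamma^{-1}e_k=o(\sqrt N)$. Now (\ref{eq:sm}) gives $v=\pm e_k+o(1)$, and the last display gives $\psi_i(v)=\|v\|^2+o(1)$.
\end{proof}

\textbf{For the other blocks.} We make $B$ and $Y$ conditionally independent at a small cost. Let $g_j=(g_{aj})_a\in\R^{nN}$, and let $\cF$ be the $\sigma$-field generated by $z,\theta,R$ and $(g_k)_{k\in\cS}$. For $j\in\cT$, let $P_j$ project onto the span of the vectors $(w_a\theta_{a,jk}y_{ak})_a$, $k\in\cS$. It is $\cF$-measurable and has rank at most $2N$. With fresh standard Gaussian vectors $\tilde g_j$, put $g_j'=(I-P_j)g_j+P_j\tilde g_j$ and
\[
B^\circ_{jk}=\sigma\sum_aw_a\theta_{a,jk}y_{ak}g_{aj},\qquad
Y^\circ_{jl}=\one[j\ne l]\sum_aw_a\big(\sigma^2\theta_{a,jl}g_{aj}'g_{al}'+R_{a,jl}\big).
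\]
Given $\cF$, row $j$ of $B^\circ$ depends only on $P_jg_j$. Hence the $g_j'$ are i.i.d.\ standard Gaussian vectors, independent of $(\cF,B^\circ)$. For CL, let $D$ be the deterministic diagonal matrix with $D_{jj}=\sum_aw_az_{aj}^2$, $j\in\cT$. For masks, let $D=0$.

\begin{lemma}\label{lem:blocks}
We have
\[
\|B\|=O_P(\sqrt N\tau^2\Delta),\quad \|B-B^\circ\|=o_P(\tau^2\Delta),\quad \|Y^\circ\|_F=O_P(\sqrt d\,\nu),\quad \|Y-Y^\circ-D\|=O_P(\varepsilon\nu).
\]
In particular, $\|B\|=o_P(1)$ and $\|Y\|=O_P(d^{1/6})$.
\end{lemma}

\begin{proof}
The off-diagonal entries of $R_a$ are centered with variance at most $\sigma^4$. Summing variances gives $\E\|B^\circ\|_F^2\lesssim dN\sigma^2\tau^2\omega^2=N\tau^4\Delta^2$ and $\E\|Y^\circ\|_F^2\lesssim d\nu^2$.

If $z_{aj}\ne0$ for some $j\in\cT$, then $a$ is rare, $z_a$ vanishes on $\cS$, and there are at most two such $j$. So (\ref{eq:scales}) gives $\E\|B-B^\circ\|_F^2\lesssim N\sigma^4\varepsilon^2\omega^2+dN\sigma^4\omega^2\lesssim N\nu^2$. The first two bounds follow, since $\sqrt N\nu/(\tau^2\Delta)=\sqrt N\sigma/\tau\to0$.

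For partners $j,l\in\cT$ we have $z_{aj}z_{al}=0$. With $\Lambda=\diag(w_a\theta_{a,jl})$,
\[
(Y-Y^\circ)_{jl}=\sigma^2(g_j-g_j')^\top\Lambda g_l+\sigma^2g_j'^\top\Lambda(g_l-g_l')+\sigma\sum_aw_a\theta_{a,jl}(z_{aj}g_{al}+z_{al}g_{aj}).
\]
Since $g_j-g_j'=P_j(g_j-\tilde g_j)$, each of the first two terms has second moment $\lesssim\sigma^4N\max_aw_a^2$. Summed over $j,l$, this is $\lesssim\nu^2dN/n\lesssim\varepsilon^2\nu^2$. The second moments of the third term sum to $\lesssim d\sigma^2\sum_{a\text{ rare}}w_a^2\le\varepsilon^2\nu^2$. This bounds the off-diagonal part in Frobenius norm.

For masks the diagonal of $Y$ is zero. For CL,
\[
Y_{jj}-D_{jj}=\sum_aw_a(\sigma^2g_{aj}^2+R_{a,jj})+2\sigma\sum_aw_az_{aj}g_{aj}.
\]
Both sums have independent centered terms and fourth moment $O(\sigma^8\omega^4)=O(\nu^4/d^2)$. So the maximum modulus over $j$ is $O_P(\nu d^{-1/4})=o_P(\varepsilon\nu)$. The last claims follow from $\nu\le d^{-1/3}$, $\Delta\le d^{-8/15}$ and $\|D\|\le1$.
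\end{proof}

\textbf{For the invariant subspaces.} The next lemma uses the fixed-point method of \citet{stewart}.

\begin{lemma}\label{lem:split}
W.h.p.\ there are an $X$-invariant subspace $\cK$ of dimension $|\cS|$ and an isometry $J$ from $\R^{\cT}$ onto $\cK^\perp$ with the following properties.
\begin{enumerate}
\item The eigenvalues of $X$ on $\cK$ have modulus $\Omega(\tau^2)$ and the same signs as those of $\bar S$. The matrix $T=J^\top XJ$ satisfies $\|T\|=o_P(\tau^2)$ and $\|T-Y^\circ-D\|=O_P(\varepsilon\nu)$.
\item Uniformly in $k\in\cS$, $\|J^\top e_k\|=O_P(\sqrt N\Delta)$ and $\|J^\top e_k+B^\circ\bar S^{-1}e_k\|=o_P(\Delta)$.
\item Uniformly in $j\in\cT$, $\|J^\top e_j-e_j\|=O_P(N\Delta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\|S^{-1}\|^{-1}$. By the previous lemmas, w.h.p.\ $\gamma\gtrsim\tau^2$ and $\|B\|,\|Y\|\le\gamma/10$. The map $F\mapsto(B+YF-FB^\top F)S^{-1}$ then sends the ball $\|F\|\le2\|B\|/\gamma$ to itself, with Lipschitz constant at most $0.14$. Its fixed point satisfies $B+YF=F(S+B^\top F)$, so $\cK=\ran\binom IF$ is invariant. Take
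\[
J=\binom{-F^\top}{I}(I+FF^\top)^{-1/2}.
\]
Part 3 and the first bound of part 2 follow from $\|F\|=O_P(\sqrt N\Delta)$.

We have
\[
T=(I+FF^\top)^{-1/2}\big(FSF^\top-FB^\top-BF^\top+Y\big)(I+FF^\top)^{-1/2},
\]
and the fixed-point equation gives $\|FS\|\lesssim\|B\|$. Hence $\|T-Y\|\lesssim\|B\|^2/\gamma=O_P(\nu N\omega\sqrt d)=o_P(\varepsilon\nu)$. This gives both bounds on $T$. The matrix $X$ is within $o_P(\tau^2)$ of $\diag(\bar S,0)$, so Weyl's inequality gives the rest of part 1.

Finally, $\|F-BS^{-1}\|\lesssim\|F\|(\|Y\|+\|B\|)/\gamma=O_P(\sqrt N\Delta\,d^{1/6}/\tau^2)=o_P(\Delta)$. The quantities $\|B(S^{-1}-\bar S^{-1})\|=O_P(\sqrt N\Delta/\tau^2)$, $\|(B-B^\circ)\bar S^{-1}\|$ and $\|F\|^3$ are also $o_P(\Delta)$. Together these prove the second bound of part 2.
\end{proof}

\textbf{For the surplus directions.} Since $c>N$, the encoder also retains eigenvectors of $T$. For lower bounds on the deficit, we must show that these do not recover what $\cK$ misses. We first show that the noise spectrum has no clusters, using the minor argument of \citet{esy}.

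\begin{lemma}\label{lem:count}
Let $D_0\in\{0,D\}$ and $Z=(Y^\circ+D_0)/\nu$. W.h.p., every interval of length $t\ge\eta$ contains $O(td)$ eigenvalues of $Z$.
\end{lemma}

\begin{proof}
Partition $\R$ into half-open cells of length $\eta$. It suffices to treat a cell. Let $Z^{(j)}$ be $Z$ without row and column $j$, and let $f_j$ be column $j$ without its diagonal entry. Condition on $\theta$, $R$ and $(g_l')_{l\ne j}$. Then $Z^{(j)}$ is fixed, and $f_j$ is Gaussian with some mean and covariance $K_j/d$, where
\[
(K_j)_{ll'}=\omega^{-2}\sum_aw_a^2\,\theta_{a,jl}\theta_{a,jl'}\,g_{al}'g_{al'}' .
\]
Let $\Pi_j$ be the coordinate projector onto the partners of $j$ in $\cT$. Then $\E K_j=\kappa_0\Pi_j$ and $\E\|K_j-\kappa_0\Pi_j\|_F^2\lesssim d^2/n\le d^{1/3}$. Call $j$ \emph{good} if this squared norm is at most $\eta d$. The expected number of other indices is $O(d^{1/3}/\eta)=o(\eta d)$, so w.h.p.\ there are at most $\eta d$ of them.

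Let $j$ be good. Consider a cell containing $L'\ge600\eta d$ eigenvalues of $Z^{(j)}$, with spectral projector $P$. We claim that $\tr(P\Pi_j)\ge L'/2-1$. Outside the doubled case, $\Pi_j=I$. In the doubled case, $Z^{(j)}$ is bipartite, and its larger side is the copy not containing $j$. An eigenvector with nonzero eigenvalue has half its squared norm on each side. The kernel is the direct sum of its parts on the two sides, and the part on the larger side has larger dimension. All but one index of the larger side are partners of $j$, which proves the claim.

It follows that $P\Pi_jP$ has at least $L'/4-1$ eigenvalues that are at least $\frac14$. By Hoffman--Wielandt, $PK_jP$ has at least $L'/4-1-64\eta d\ge L'/8$ eigenvalues that are at least $\frac18$. A nonzero mean stochastically increases the modulus of a Gaussian variable. So $8d\|Pf_j\|^2$ stochastically dominates a chi-square variable with $\lceil L'/8\rceil$ degrees of freedom, and
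\begin{equation}\label{eq:lower}
\|Pf_j\|^2\ge L'/(128d)
\end{equation}
except with conditional probability $e^{-\Omega(\eta d)}$. The conditioning determines at most $2d$ such cells. Hence w.h.p.\ (\ref{eq:lower}) holds for all good $j$ and all their cells.

Suppose a cell with center $\lambda$ contains $L\ge600\eta d+1$ eigenvalues of $Z$, with spectral projector $\hat P$. By interlacing, it contains $L'\ge L-1$ eigenvalues of each minor. For good $j$ with $\hat Pe_j\ne0$, let $\phi=\hat Pe_j/\|\hat Pe_j\|$. Then $\phi_j=\|\hat Pe_j\|$ and $\|(Z-\lambda)\phi\|\le\eta/2$. Deleting row $j$ and applying $P$ gives
\[
\|P(Z^{(j)}-\lambda)\phi_{-j}+\phi_jPf_j\|\le\eta/2,
\]
so $\phi_j\|Pf_j\|\le\eta$. By (\ref{eq:lower}),
\[
L=\sum_j\|\hat Pe_j\|^2\le\eta d+2d\cdot\frac{128\eta^2d}{L-1}\le2\eta d,
\]
which is a contradiction.
\end{proof}

Let $\lambda_c^+$ and $\lambda_c^-$ denote the $c$-th largest and $c$-th smallest eigenvalue. Let $Q$ be the spectral projector of $T$ onto the eigenvalues outside $(\lambda_c^-(T),\lambda_c^+(T))$.

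\begin{lemma}\label{lem:surplus}
Let $D_0\in\{0,D\}$, let $t\ge\eta$ be deterministic, and suppose that $\beta=\|T-Y^\circ-D_0\|/\nu$ is $o_P(t)$. There is a projector $Q'$, determined by $Y^\circ$, such that w.h.p.\ its rank is $O(td)$ and
\[
\|Qf\|\le\|Q'f\|+(2\beta/t)\|f\|\qquad\text{for all }f.
\]
If $D_0=0$ and we are not in the doubled case, then $\sum_{j\in H}\|Q'e_j\|^2=O_P(t|H|)$ for every deterministic $H\subseteq\cT$.
\end{lemma}

\begin{proof}
Let $Q'$ be the spectral projector of $Z$ onto the eigenvalues outside $(\lambda_c^-(Z)+t,\lambda_c^+(Z)-t)$. By Lemma~\ref{lem:count}, its rank is at most $2c+O(td)=O(td)$. Weyl's inequality and Davis--Kahan give $\|Q(I-Q')\|\le\beta/(t-\beta)$. In the last case, the law of $Z$ is invariant under permutations of $\cT$. Therefore $\E[\|Q'e_j\|^2\mid\operatorname{rank}Q']=\operatorname{rank}Q'/|\cT|$, and Markov's inequality applies.
\end{proof}

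\subsection{Learned Representability for Distributed MIM}

\begin{proof}[Proof of Theorem~\ref{thm:mim}]
By Lemmas~\ref{lem:signal} and~\ref{lem:split}, $X$ has exactly one positive eigenvalue on $\cK$, and it is the largest eigenvalue of $X$. Let $\phi$ be its unit eigenvector. The learned row space is the span of $\phi$ plus a subspace of $J\ran Q$, so
\begin{equation}\label{eq:mimsandwich}
\phi_k^2\le r_k^M\le\phi_k^2+\|QJ^\top e_k\|^2 .
\end{equation}

Pad $\bar o$ with zeros. W.h.p.\ $4X/\tau^2=\bar o\bar o^\top+E$ with $\|E\|=O(1)$. The top eigenvalue $\lambda$ of this matrix satisfies $\lambda=N+O(1)$ and $\lambda=(\bar o^\top\phi)^2+O(1)$. The equation $\lambda\phi_k=\bar o_k(\bar o^\top\phi)+(E\phi)_k$ then gives, for every $k\in[d]$,
\[
\phi_k^2=\bar o_k^2/N+O(N^{-3/2}).
\]

For $k\le N$, the last term of (\ref{eq:mimsandwich}) is $O_P(N\Delta^2)=o_P(1/N)$. For $N<k\le2N$, use Lemma~\ref{lem:split}(3) and Lemma~\ref{lem:surplus} with $t=\eta$ and $H=\{N+1,\dots,2N\}$. They bound that term uniformly by $O_P(N\eta+\varepsilon^2/\eta^2+N^2\Delta^4)$, which is $o_P(1/N)$ by (\ref{eq:scales}).

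For both MIM and CL, the law of the data and views is invariant under permutations of the coordinates above $2N$. Since $\sum_kr_k\le c$,
\begin{equation}\label{eq:exch}
\E r_k\le c/(d-2N)\qquad(k>2N).
\end{equation}
Hence $\sum_{2N<k\le c}r_k^M=O_P(c^2/d)=o_P(1/N)$.

It remains to check the rank. By Lemmas~\ref{lem:blocks} and~\ref{lem:count}, w.h.p.\ at least half the eigenvalues of $Y$ have modulus $\Omega(\nu)$. Since $\tr Y=0$, its positive eigenvalues sum to $\Omega(d\nu)$. Since $\|Y\|_F^2=O_P(d\nu^2)$ and $c=o(d)$, Cauchy--Schwarz shows that w.h.p.\ there are at least $c$ of them. By interlacing, $X$ also has at least $c$ positive eigenvalues.
\end{proof}

\subsection{Learned Representability for Distributed CL and Untied MIM}

\begin{proof}[Proof of Theorems~\ref{thm:cl} and~\ref{thm:untied}]
\textbf{Reduction to a Gaussian vector.} In the untied cases, Lemmas~\ref{lem:split} and~\ref{lem:count} show that $X$ has only $O(\eta d)$ zero eigenvalues, so $\Xi$ has rank at least $c$ w.h.p. In the doubled case, let $\mathcal R$ be the direct sum of the retained left and right singular subspaces, and read $e_k$ as $e_{(k,2)}$. This space is spanned by eigenvectors for the $c$ largest and $c$ smallest eigenvalues of $X$. In the other cases, let $\mathcal R$ be the learned row space.

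In every case, $r_k$ is the squared norm of the projection of $e_k$ onto $\mathcal R$. Lemmas~\ref{lem:signal} and~\ref{lem:split} give $\cK\subseteq\mathcal R\subseteq\cK\oplus J\ran Q$. Therefore
\begin{equation}\label{eq:sandwich}
\|J^\top e_k\|^2-\|QJ^\top e_k\|^2\le1-r_k\le\|J^\top e_k\|^2 .
\end{equation}
By Lemma~\ref{lem:split}(2), $J^\top e_k=-b_k+o_P(\Delta)$ with $b_k=B^\circ\bar S^{-1}e_k$.

\textbf{Norm of $b_k$.} The vector $b_k$ has $d-N$ entries that are not identically zero:
\[
b_{kj}=\frac{4\sigma}{\tau^2}\sum_aw_at_{ajk}g_{aj},\qquad t_{ajk}=\sum_{l=1}^N\theta_{a,jl}y_{al}v_l^k .
\]
In the doubled case, $l$ runs over the first copy and $j$ over the second. Given $\cF$, these entries are independent centered Gaussians with variances $16\sigma^2\tau^{-4}\sum_aw_a^2t_{ajk}^2$.

Outside the doubled case, $t_{ajk}=\sum_ly_{al}v^k_l$. In the doubled case, the expectation of $t_{ajk}^2$ over the mask is
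\[
\frac1{\bar p}\Big(\sum_ly_{al}v_l^k\Big)^2+\frac1p\sum_ly_{al}^2(v_l^k)^2 .
\]
Accordingly, define
\[
\Psi_{ik}=\begin{cases}\psi_i(v^k)/\bar p+2\|v_{-i}^k\|^2/p&\text{in the doubled case},\\ \psi_i(v^k)&\text{otherwise}.\end{cases}
\]
Lemma~\ref{lem:signal} gives $\Psi_{ik}=\Theta(1)$. By (\ref{eq:moment}), the average of $\E t_{ajk}^2$ over the frequent examples of client $i$ is $\frac{\tau^2}4\Psi_{ik}+O(1)$. For rare examples, $\E t_{ajk}^2=O(1)$.

Also $\E t_{ajk}^4\lesssim N^2\tau^4$. So $\sum_aw_a^2t_{ajk}^2$ has mean $\Theta(\tau^2\omega^2)$ and variance $O(N^2\tau^4\omega^4/n)$. There are at most $dN$ pairs $(j,k)$, and $dN^3/n\to0$. Chebyshev's inequality thus gives, uniformly in $j$ and $k$,
\[
\operatorname{Var}(b_{kj}\mid\cF)=(1+o_P(1))\frac{4\sigma^2}{\tau^2n}\sum_i\pi_i^2\Psi_{ik},
\]
which is of order $\Delta^2/d$. The conditional variance of $\|b_k\|^2$ is then $O(\Delta^4/d)$. As $N/d\to0$, a second application of Chebyshev's inequality gives, uniformly in $k$,
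\begin{equation}\label{eq:bk}
\|b_k\|^2=(1+o_P(1))\frac{4\sigma^2d}{\tau^2n}\sum_i\pi_i^2\Psi_{ik}.
\end{equation}

\textbf{Removing the surplus directions.} Apply Lemma~\ref{lem:surplus} with $D_0=D$ and $t=\eta$. Given $\cF$, the projector $Q'$ is independent of $b_k$. So w.h.p.\ $\E[\sum_k\|Q'b_k\|^2\mid\cF,g']\lesssim N\eta\Delta^2$. Consequently
\[
\max_k\|Qb_k\|=O_P\big((\sqrt{N\eta}+\varepsilon/\eta)\Delta\big)=o_P(\Delta).
\]
Combining this with (\ref{eq:sandwich}) and (\ref{eq:bk}), we obtain on every network, uniformly in $k\in[N]$,
\[
1-r_k=(1+o_P(1))\,\sigma^2\delta_*\sum_i\frac{\pi_i^2}{\|\pi\|^2}\Psi_{ik}.
\]

\textbf{Evaluating the constant.} The last sum is $\Theta(1)$, which proves the order statements. Suppose $\chi=o(N)$. By Lemma~\ref{lem:signal}, the sum is $1+o(1)$ outside the doubled case. In the doubled case it equals
\[
\frac1{\bar p}+\frac2p\Big(1-\frac{\pi_k^2}{\|\pi\|^2}\Big)+o(1).
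\]
Since $\min_k\pi_k^2\le\|\pi\|^2/N$, its maximum over $k$ tends to $1/\bar p+2/p=\kappa$. The formulas for $\delta^C/\delta^U$ follow from $(\mu^2+\frac12)/\mu^2=1+\frac12d^{2/5}$. The network statement for $\delta^U$ is proved in Appendix~\ref{app:graph}.
\end{proof}

\subsection{Proof of the First Theoretical Insight}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{For MIM.} Some $\pi_k$ is at most $1/N$, so Theorem~\ref{thm:mim} gives $\max_{k\le c}r_k^M=(1+o_P(1))/N$. It also gives $r_{N+1}^M=o_P(1/N)$. Hence $s^M=(1+o_P(1))/N$.

\textbf{For CL.} By Theorem~\ref{thm:cl}, $r_1^C=1-o_P(1)$. It suffices to find $h\le c$ with $r_h^C=o_P(1)$. If $c>2N$, take $h=c$ and use (\ref{eq:exch}). If some $h\in\{N+1,\dots,2N\}$ differs from every $h_i$, then $h$ is exchangeable with the coordinates above $2N$, and the same bound applies.

Otherwise $i\mapsto h_i$ is a bijection onto $\{N+1,\dots,2N\}$. Then $\|D\|\le\|\pi\|\rho/n$, so
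\[
\frac{\|D\|}{\nu}\le\frac{\rho}{\sigma^2\sqrt{dn}}=O(d^{\alpha-1})
\]
whenever the views are sampled or $n=\Omega(d^{9/5})$. Apply Lemma~\ref{lem:surplus} with $D_0=0$, $t=\eta+d^{(\alpha-1)/2}$ and $H=\{h\}$, where $h=N+1$. It gives $\|Qe_h\|=o_P(1)$. By Lemma~\ref{lem:split}(3),
\[
r_h^C\le1-\|J^\top e_h\|^2+\|QJ^\top e_h\|^2=o_P(1).
\]

\textbf{For the counterexample.} Take FL with averaged views, $c=2N$ and $n=\lceil d^{5/3}\rceil$. Give each client exactly $\rho=d^{0.99}+O(1)$ rare examples, with $n-\rho$ even. Set $h_i=N+i+1$ for $i<N$ and $h_N=N+1$, so that $h_i\notin\{2i-1,2i\}$.

Let $Z_0$ and $G$ be the matrices with rows $z_a$ and $\xi_a$. The matrix $Z_0^\top Z_0$ is supported on the first $2N$ coordinates and is block diagonal there. Its second block is $\rho I_N$. By the computation in Lemma~\ref{lem:signal}, its first block has smallest eigenvalue $\Omega(nN\tau^2)$ w.h.p. So $Z_0$ has rank $2N$ and smallest nonzero singular value $\sqrt\rho$.

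Let $\Pi$ project onto the column space of $Z_0$, and put $Z_1=Z_0+\mu\Pi G$. Then
\[
nN\,X=Z_1^\top Z_1+\mu^2\big(G^\top(I-\Pi)G-nN\,I\big).
\]
Since $G$ is independent of $\Pi$, we have $\|Z_1-Z_0\|=O_P(\mu\sqrt d)=o_P(\sqrt\rho)$. The second term has norm $O_P(\mu^2\sqrt{dnN})=o_P(\rho)$. Thus $Z_1$ has rank $2N$, and the nonzero eigenvalues of $Z_1^\top Z_1$ are at least $(1-o_P(1))\rho$.

For $k\le2N$, write $e_k=Z_0^\top f$ with $\|f\|\le\rho^{-1/2}$. This shows that $e_k$ is within $O_P(\mu\sqrt{d/\rho})$ of the row space of $Z_1$. Davis--Kahan compares that space with the top $2N$ eigenvectors of $X$ and gives
\[
s^C\le\max_{k\le2N}(1-r_k^C)=O_P\Big(\frac{\mu^2d}{\rho}+\frac{\mu^4dnN}{\rho^2}\Big)=O_P(d^{-19/300}).
\]
Since $1/N=\Theta(d^{-15/300})$, we conclude that $s^C/s^M=o_P(1)$.
\end{proof}

\subsection{Proof of the Second Theoretical Insight}\label{app:graph}

\begin{proof}[Proof of Theorem~\ref{thm:graph}, for both $\delta^C$ and $\delta^U$]
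We use the identity $\chi-1=N\|\pi-\one/N\|^2$, which shows that $\chi\ge1$.

\textbf{Part 1.} The ratios follow from the deficit formulas of Theorems~\ref{thm:cl} and~\ref{thm:untied}, because $\delta_*$ is proportional to $\chi$. Every subsequence has a further subsequence on which either $\chi=o(N)$ or $\chi=\Theta(N)$. In the first case the ratio is $(1+o_P(1))\chi$, and in the second it diverges. This proves the inequality.

\textbf{Part 2.} We have $\chi=1$ exactly when $\sum_{i\in A_j}1/|A_i|=1$ for all $j$. Regular graphs satisfy this. Conversely, at a vertex $j$ of maximum degree the sum is at least $1$, with equality only if all neighbors of $j$ have maximum degree. Connectedness then forces the graph to be regular.

\textbf{Part 3.} Let $t_i=N-|A_i|$, and let $\one_{A_i}$ be the indicator vector of $A_i$. Then
\[
\Big\|\frac{\one_{A_i}}{|A_i|}-\frac{\one}{N}\Big\|^2=\frac{t_i}{N|A_i|}\le\frac{2t_i^2}{N^2}.
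\]
If $|A_i|\ge N/2$, the inequality holds because $t_i\le t_i^2$. Otherwise the right side exceeds $\frac12\ge1/|A_i|$. The vector $\pi$ is the average of the vectors $\one_{A_i}/|A_i|$. The triangle inequality therefore gives $\|\pi-\one/N\|\le\sqrt2(N-|\bar A|)/N$, so $\chi-1\le2t^2/N$.

For the lower bound, let $\ell=\lfloor t/2\rfloor\ge t/4$. Take a clique on $N-\ell$ vertices and attach $\ell$ leaves to one of its vertices, $j$. Every non-adjacent pair contains a leaf, so $N-|\bar A|\le2\ell\le t$. The vertex $j$ belongs to every $A_i$, and hence
\[
\pi_j-\frac1N=\frac1N\sum_i\Big(\frac1{|A_i|}-\frac1N\Big)\ge\frac{\ell}{N}\Big(\frac12-\frac1N\Big)\ge\frac{\ell}{4N}.
\]
Thus $\chi-1\ge\ell^2/(16N)\ge t^2/(256N)$.
\end{proof}

\end{document}
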